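# Sharp Recovery Thresholds and Error Bounds for Total Variation Wavelet Inpainting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Total variation (TV) wavelet inpainting restores an image by minimizing its TV subject to the wavelet coefficients that survive transmission. We determine when this returns the transmitted image. We consider periodic images, noiseless data with known mean, and compactly supported wavelets with Lipschitz synthesis functions and bounded analysis functions, such as the Daubechies 7-9 pair. In the continuous model, let the coefficients of level $j$ be received independently with a probability $p_j$ that is nonincreasing in $j$. We prove that, almost surely, all piecewise constant BV images are recovered exactly from one and the same loss pattern if and only if $\sum p_j^2=\infty$. For images with $C^{1,\alpha}$ edges, the threshold is $\sum p_j=\infty$. For the discrete model on $n\times n$ pixels, with a full decomposition and any fixed reception probability $p>0$, we prove an error bound of order $n^{-\gamma}$ in mean absolute value, where $\gamma=\gamma(p)>0$. With probability $1-O(1/n)$, it holds for all piecewise constant images whose edges are finitely many $C^1$ arcs meeting at nonzero angles, with constants depending on the image.

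**Key words.** total variation, wavelet, inpainting, exact recovery, random erasures, rectifiability.

## 1 Introduction

### 1.1 Recovery by Total Variation Wavelet Inpainting

Let $u$ be an image, $A$ a wavelet transform, and $S$ the matrix that selects the coefficients received from a lossy channel. Chan, Shen and Zhou [9] proposed to restore $u$ by solving

$$\min_v TV(v)\quad\text{subject to}\quad SAv=SAu. \tag{1}$$

Several fast solvers for this model and its penalized version are available [7, 8, 19]. In particular, Ye and Zhou [19] gave a convergent primal-dual method for (1) with the biorthogonal 7-9 wavelet. They obtained good restorations after discarding half of the coefficients at random, at all levels. Convergence to a minimizer does not explain this observation. One also has to know why a minimizer is close to $u$, and how much loss can be tolerated.

We answer these questions under the standing assumptions of Section 2: periodic images, exact data, known mean, and compactly supported wavelets with Lipschitz synthesis functions and bounded analysis functions. Call $u\in BV$ a *cartoon* if its derivative is concentrated on its jump set. Every BV function with finitely many values is a cartoon. Let the coefficients of level $j$ be received independently with probability $p_j$, where $p_0\ge p_1\ge\cdots$. Theorems 3.2 and 4.2 show that, in the continuous model, the following alternatives hold almost surely.

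| Reception probabilities | Outcome |
|---|---|
| $\sum p_j^2=\infty$ | Every cartoon is recovered exactly. |
| $\sum p_j^2<\infty=\sum p_j$ | Every cartoon with $C^{1,\alpha}$ edges is recovered exactly, but some binary image with Lipschitz edges is not. |
| $\sum p_j<\infty$ | Some binary image with straight edges is not recovered. |

The positive statements are uniform: the image may be chosen after the loss pattern is known. The exponent 2 has a simple heuristic explanation. An edge meets a received wavelet of level $j$ about once in every length $2^{-j}/p_j$. It can steer around these wavelets with slopes of order $p_j$, which adds about $p_j^2$ to its length.

At finite resolution, uniform exact recovery is impossible, because a lost wavelet of the finest level has a sparse gradient and produces no data. For every fixed reception probability $p>0$, Theorem 5.4 gives instead, with high probability,

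$$\|\hat u-u\|_1\le C\big(\varepsilon^\gamma\,TV(u)+\text{variation of $u$ outside the $\varepsilon$-neighborhood of }\Gamma\big).$$

Here $\hat u$ is any solution of (1) on $n\times n$ pixels with a full decomposition, $\varepsilon\ge C/n$, and $\Gamma$ is any set that is nearly straight at scale $\varepsilon^{1/4}$. The theorem applies to the wavelet, the isotropic TV and the loss rate used in [19].

### 1.2 Related Results

Existence and uniqueness of minimizers were studied in [9]. Compressed sensing gives recovery guarantees for TV minimization from Gaussian, Fourier or Walsh measurements [1, 16, 17]. The sparse null vectors just mentioned rule out such restricted isometry arguments for (1). Cai, Choi and Wei [5] bound the error of TV restoration from random pixels. Cai, Choi and Yang [6] treat random samples of a transformed image, including orthonormal wavelet coefficients, with a wavelet frame regularizer. King, Kutyniok and Zhuang [15] analyze $\ell^1$ inpainting of a spatial gap. We know of no earlier threshold for uniform recovery by (1), and no earlier error rate for it, under random loss.

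Our problem is related to fractal percolation. Buczolich, Järvenpää, Järvenpää, Keleti and Pöyhtäri [4] proved that, for a constant deletion probability, the percolation set meets every rectifiable curve in zero length. Directed paths are studied in [10, 13]. We borrow from [4] the idea of a square that is good for all lines at once. To reach the threshold $\sum p_j^2=\infty$, we combine an entropy count with the square function estimate of Dorronsoro and Jones [12, 14]. The discrete analysis adapts the weighted Caccioppoli method of elliptic theory, with a weight built from the loss pattern.

Section 2 sets up the model. Section 3 proves exact recovery, and Section 4 shows that both thresholds are sharp. Section 5 treats finite resolution, and Section 6 concludes.

## 2 The Model

### 2.1 Wavelets and Data

Images are $\mathbb Z^2$-periodic functions on $\mathbb R^2$, and their norms are taken over $\mathbb T=\mathbb R^2/\mathbb Z^2$. Fix a compactly supported biorthogonal wavelet system of tensor product type [11]. We assume that the synthesis functions $\varphi,\psi^1,\psi^2,\psi^3$ are Lipschitz and that the analysis functions $\tilde\varphi,\tilde\psi^e$ are bounded. The 7-9 pair has these properties [18].

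For $\lambda=(j,k,e)$ with $j\ge0$ and $k\in\mathbb Z^2$, write $|\lambda|=j$, $x_\lambda=(t_\lambda,y_\lambda)=2^{-j}k$, and

$$\psi_\lambda(x)=\psi^e(2^jx-k),\qquad c_\lambda(u)=4^j\int_{\mathbb R^2}u(x)\,\tilde\psi^e(2^jx-k)\,dx .$$

For periodic images, we identify indices that differ by a period and periodize $\psi_\lambda$. Choose $R\ge2$ so that all wavelets and scaling functions at level $j$ and position $x_\lambda$ are supported in $B_\lambda=B(x_\lambda,R2^{-j})$. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on the wavelets. The vanishing mean of $\tilde\psi^e$ and the Poincaré inequality give

$$|\nabla\psi_\lambda|\le C2^j,\qquad |c_\lambda(u)|\le C4^j\inf_{a\in\mathbb R}\int_{B_\lambda}|u-a|\le C2^j|Du|(B_\lambda). \tag{2}$$

Let $P_j$ be the projection onto the scaling functions of level $j$. It reproduces constants locally, $P_ju\to u$ in $L^1_{\rm loc}$, and $P_{j+1}u-P_ju=\sum_{|\lambda|=j}c_\lambda(u)\psi_\lambda$.

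The *data* of $u$ are its mean and the coefficients $c_\lambda(u)$ for $\lambda$ in the received set $\Lambda$. A function is *null* if its data vanish. The continuous version of (1) is

$$\min\{TV(v):\ v\in BV(\mathbb T),\ v-u\text{ is null}\},\qquad TV(v)=|Dv|(\mathbb T). \tag{3}$$

In Sections 3 and 4, each $\lambda$ belongs to $\Lambda$ independently with probability $p_{|\lambda|}$, and $(p_j)$ is nonincreasing.

We write $J_u$ for the jump set and use the following facts from [2, Chapter 3]. The set $J_u$ is covered, up to zero length, by countably many $C^1$ curves. At almost every point where $J_u$ meets a $C^1$ curve, the blow-ups of $u$ converge in $L^1_{\rm loc}$ to a nonconstant step across the tangent line. On a rectifiable set, $Du$ coincides with its jump part.

### 2.2 Detecting an Edge

**Lemma 2.1.** *There are $\kappa>0$ and $K_0\in\mathbb N$ with the following property. For every $j\ge0$, every half-plane $\Pi$ and every $z\in\partial\Pi$, there is an index $\lambda=\lambda(j,z,\Pi)$ such that*

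$$j\le|\lambda|\le j+K_0,\qquad B_\lambda\subset B(z,3R2^{-j}),\qquad |c_\lambda(1_\Pi)|\ge\kappa .$$

*Proof.* By scaling and translation, take $j=0$ and $z\in[0,1]^2$. Suppose that $c_\lambda(1_\Pi)=0$ whenever $B_\lambda$ meets $B(z,1)$. Then $1_\Pi$ agrees almost everywhere on $B(z,1)$ with the continuous function $P_01_\Pi$, which is impossible. So some $\lambda$ with $B_\lambda\subset B(z,2R+1)$ has a nonzero coefficient. The same $\lambda$ works for nearby pairs $(z,\Pi)$, and these pairs form a compact set. □

## 3 Exact Recovery

Let $f:\mathbb R\to\mathbb R$ be Lipschitz. Define

$$\beta(I)=\inf_{\ell\text{ affine}}\ \sup_{3I}|f-\ell|,\qquad b_k^2=2^k\sum_I\beta(I)^2,$$

where the sum runs over the dyadic intervals $I\subset[0,1]$ of length $2^{-k}$. The theorem of Dorronsoro and Jones [12, 14] states that

$$\sum_k b_k^2<\infty. \tag{4}$$

**Lemma 3.1.** *Assume $\sum p_j=\infty$. Almost surely, the following holds for every null $h\in BV(\mathbb T)$ and every $f\in C^1(\mathbb R)$ with $|f'|\le2$. If $\sum p_j^2=\infty$, or if $f\in C^{1,\alpha}$ for some $\alpha>0$, then the graph of $f$, over either axis, meets $J_h$ in zero length.*

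*Proof.* By symmetry and periodicity, it suffices to consider the points $(t,f(t))$ with $t\in[0,1]$, where $|f(0)|\le1$. Let $\zeta>0$ be a small constant depending only on the wavelets, to be fixed in Step 3. Let $\mathcal A$ be a finite $\zeta$-net of $[-2,2]$, and let $L>6R$ be a power of two. The *cells* of level $j$ are the dyadic subintervals of $[0,1)$ of length $L2^{-j}$.

Consider a cell with left endpoint $t_0$, a height $y$ and a slope $a\in\mathcal A$. Their *probe* is the index $\lambda(j,(t_0,y),\Pi)$, where $\Pi$ lies above the line of slope $a$ through $(t_0,y)$. Different cells of one level have different probes. Each probe is received with probability at least $q_j:=p_{j+K_0}$.

*Step 1: an event for all polygons.* Fix a rational $\epsilon\in(0,1)$. We use only large levels $j$ with $q_j\ge j^{-2}$. Omitting the others affects the divergence of neither $\sum q_j$ nor $\sum q_j^2$.

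Let $m_j$ be the power of two in $[10/(\epsilon q_j),20/(\epsilon q_j))$. Group the cells into dyadic *blocks* of $m_j$ cells. There are $N=2^{k}$ blocks, where

$$k=k(j)=j-\log_2(Lm_j)\ge j-2\log_2j-O(1).$$

Put $\Delta=\zeta2^{-j}$. Consider the continuous functions $g$ that are affine on each block and have node values $n_0\Delta,\dots,n_N\Delta$, with integers $n_i$ satisfying

$$|n_0|,|n_1|\le4/\Delta,\qquad\sum_{i=1}^{N-1}|n_{i+1}-2n_i+n_{i-1}|\le6N. \tag{5}$$

There are at most $C4^j2^N\binom{7N}{N}\le C4^j2^{8N}$ of them.

Given $g$ and $a$, call a block *empty* if none of its cells has a received probe with height $g(t_0)$ and slope $a$. Blocks are empty independently, each with probability at most $e^{-10/\epsilon}$. Hence the probability that some pair $(g,a)$ has at least $\epsilon N$ empty blocks is at most $C4^j2^{9N}e^{-10N}$. This is summable in $j$. So almost surely, for every rational $\epsilon$ and all large $j$ in use, every pair $(g,a)$ has fewer than $\epsilon N$ empty blocks. The rest of the proof is deterministic.

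*Step 2: levels at which $f$ is nearly polygonal.* Call $j$ *regular* if the mean of $\beta(I)^2$ over the blocks is at most $\epsilon\Delta^2$. This is equivalent to

$$b_{k(j)}\le\sqrt\epsilon\,\zeta/(Lm_j).$$

At a regular level, obtain $g$ by rounding the node values of $f$ to the nearest multiples of $\Delta$. Each second difference in (5) is at most $2+4\beta(I)/\Delta$, where $I$ is the block starting at that node. So (5) holds by the Cauchy–Schwarz inequality. Moreover, $\beta(I)\le\Delta$ on all but $\epsilon N$ blocks, and $|f-g|\le3\Delta$ on each such block.

Call a cell *hit* if it has a received probe with slope $a$ and height within $3\Delta$ of $f(t_0)$. For each $a$ and each large regular level, all but $2\epsilon N$ blocks therefore contain a hit cell.

We claim that

$$\sum_{j\text{ regular}}m_j^{-1}=\infty. \tag{6}$$

Suppose first that $\sum p_j^2=\infty$. For fixed $k$, the numbers $m_j^{-1}=L2^{k-j}$ with $k(j)=k$ are distinct powers of two. At irregular levels they are at most $C_\epsilon b_k$. By (4), the sum of $m_j^{-2}$ over the irregular levels is finite. The sum over the regular levels therefore diverges, which implies (6). If instead $f\in C^{1,\alpha}$, then $b_k=O(2^{-\alpha k})$, while $m_j=O(j^2)$. Every large level in use is then regular, and (6) follows from $\sum p_j=\infty$.

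*Step 3: a jump prevents hits.* Suppose that the graph meets $J_h$ in positive length. Then there are $a\in\mathcal A$ and a set of $t$ of positive measure with the following properties. First, $|f'(t)-a|\le\zeta$. Second, the blow-up of $h$ at $(t,f(t))$ is $h^-+(h^+-h^-)1_{\Pi_t}$, where $h^+\ne h^-$ and $\Pi_t$ lies above the tangent line.

Fix such a $t$. Let $\lambda$ be a probe of the level $j$ cell containing $t$, with slope $a$ and height $y$ within $3\Delta$ of $f(t_0)$. Inside $B((t_0,y),3R2^{-j})$, the half-plane of the probe differs from $\Pi_t$ by an area of at most $(C\zeta+o(1))4^{-j}$. We fix $\zeta$ so small that this gives $|c_\lambda(1_{\Pi_t})|\ge\kappa/2$ for large $j$. Then, uniformly in $y$,

$$c_\lambda(h)=(h^+-h^-)\,c_\lambda(1_{\Pi_t})+o(1)\ne0\qquad\text{for large }j .$$

Since $h$ is null, $\lambda$ is not received. Consequently there are $j_1$ and a set $F\subset[0,1)$ of outer measure $\omega>0$ such that no hit cell of level $j\ge j_1$ meets $F$. Neither $j_1$ nor $F$ depends on $\epsilon$.

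*Step 4: the hit cells have too much length.* Take $\epsilon<\omega/3$ and consider only large regular levels. Among the levels with the same $k(j)$, keep the one with the smallest $m_j$. This reduces the series (6) by at most a factor of two. Choose $G$ with $2^{1-G}\le\epsilon$, and restrict $k(j)$ to a residue class modulo $G$ along which the series still diverges. At each remaining level, select one hit cell in every block that has one.

Process these levels in order of increasing $k$. At least $\omega2^k$ blocks meet $F$, and none of them lies inside a previously selected cell. At most $2^{k+1-G}\le\epsilon2^k$ cells were selected previously, so at most $\epsilon2^k$ blocks contain one. Dyadic intervals are nested or disjoint. Hence at least $(\omega-3\epsilon)2^k$ blocks contain a selected cell of the current level and are disjoint from all earlier selected cells.

The current level thus adds length at least $(\omega-3\epsilon)/m_j$ to the union of the selected cells. These amounts have an infinite sum, although the union lies in $[0,1)$. This is a contradiction. □

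**Theorem 3.2.** *Almost surely, the inequality*

$$TV(u+h)\ \ge\ TV(u)+TV(h)-2|Du|(\mathbb T\setminus J_u) \tag{7}$$

*holds simultaneously for all null $h\in BV(\mathbb T)$ and*

*(a) all $u\in BV(\mathbb T)$, if $\sum p_j^2=\infty$;*

*(b) all $u\in BV(\mathbb T)$ whose jump set is covered, up to zero length, by countably many $C^{1,\alpha}$ curves with $\alpha>0$, if $\sum p_j=\infty$.*

*For these images, every solution $\hat u$ of (3) satisfies $TV(\hat u-u)\le2|Du|(\mathbb T\setminus J_u)$. In particular, each cartoon among them is the unique solution of (3).*

*Proof.* In either case, $J_u$ is covered up to zero length by countably many graphs to which Lemma 3.1 applies. Thus $J_u\cap J_h$ has zero length, and $|Dh|(J_u)=0$. Therefore

$$TV(u+h)=|Du|(J_u)+|Du+Dh|(\mathbb T\setminus J_u)\ge|Du|(J_u)+TV(h)-|Du|(\mathbb T\setminus J_u),$$

which is (7). For $h=\hat u-u$, the left side is at most $TV(u)$. Finally, a null function with zero variation vanishes. □

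**Remark 3.3.** In case (a), Lemma 3.1 shows that every null BV function has a jump set of zero length. Hence, for an arbitrary BV image, the restoration has exactly the original jumps, in both position and height, up to zero length.

## 4 Sharpness of the Thresholds

We first construct a graph that, over most of its length, avoids all received wavelets of high level.

**Lemma 4.1.** *Assume $\sum p_j^2<\infty$. There is $L\in\mathbb N$ with the following property. Given a large multiple $j_0$ of $L$ and $y_0\in\mathbb R$, one can construct, using auxiliary random signs, a continuous periodic function $f$ and a closed set $F\subset\mathbb R/\mathbb Z$ such that:*

*(i) $|f-y_0|\le99R2^{-j_0}$;*

*(ii) $\mathbb E(1-|F|)\to0$ as $j_0\to\infty$, uniformly in $y_0$;*

*(iii) $|f(s)-f(t)|\le|s-t|$ for all $t\in F$ and all $s$;*

*(iv) no $\lambda\in\Lambda$ of level $j\ge j_0$ satisfies both $|t_\lambda-t|\le2R2^{-j}$ and $|y_\lambda-f(t)|\le4R2^{-j}$ for some $t\in F$.*

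*Proof.* Put $D=9R$ and choose $L$ with $2^L\ge10D+1$. Let $r_k=2^{-kL}$. *Generation* $k$ consists of the levels $kL\le j<(k+1)L$. The *column* of an index $\lambda$ in this generation is the point $\tau_\lambda=r_k\lfloor t_\lambda/r_k\rfloor$. With $k_0=j_0/L$, we start from $f_{k_0-1}=y_0$ and construct $f_k$ from $f_{k-1}$ and the data of generation $k$.

A received $\lambda$ of generation $k$ is an *obstacle* if its relative height $z=y_\lambda-f_{k-1}(\tau_\lambda)$ satisfies $|z|<11Dr_k$. Call a column *occupied* if it has exactly one obstacle, and *crowded* if it has more. Each column has a bounded number of candidate indices. Conditionally on the past, the columns are independent. With $q_k=Cp_{kL}$, each is occupied with probability at most $q_k$ and crowded with probability at most $q_k^2$.

We use five *lanes* $a=1,\dots,5$. An obstacle blocks lane $a$ if $\big||z|-2aDr_k\big|<Dr_k$. It blocks at most one lane.

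Partition the circle into the maximal dyadic intervals $I$ containing at most two occupied columns. Each $I$ contains an open interval $I'$ of length $|I|/3$ with no occupied column. The closed arc between two consecutive intervals $I'$ contains at most four occupied columns, so their obstacles leave some lane $a$ unblocked. Set $g_k=2aDr_k$ on that arc, and interpolate linearly on the intervals $I'$. Define

$$f_k=f_{k-1}+\sigma_kg_k,$$

where $\sigma_k$ is an independent fair sign. Then $|g_k|\le10Dr_k$. For either sign, every received $\lambda$ of generation $k$ in an uncrowded column satisfies $|y_\lambda-f_k(\tau_\lambda)|\ge Dr_k$.

An interval $I$ contributes at most $Cr_k^2/|I|$ to $\|g_k'\|_2^2$. A proper dyadic interval of length $sr_k$ belongs to the partition only if its parent has at least three occupied columns. This has probability at most $\min\{1,(2sq_k)^3\}$. There are $1/(sr_k)$ intervals of this length, so

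$$\mathbb E\|g_k'\|_2^2\le Cr_k^2+C\sum_{s=1,2,4,\dots}s^{-2}\min\{1,(2sq_k)^3\}\le C(r_k^2+q_k^2).$$

The signs make $(f_k')$ a martingale in $L^2$. Thus the uniform limit $f$ of the $f_k$ satisfies

$$\mathbb E\|f'\|_2^2\le C\sum_{k\ge k_0}(r_k^2+q_k^2)\longrightarrow0\qquad(k_0\to\infty).$$

The choice of $L$ gives $|f-f_k|\le r_k$, and (i) follows. It also follows that

$$|y_\lambda-f(\tau_\lambda)|\ge8Rr_k \tag{8}$$

for every received $\lambda$ of generation $k$ in an uncrowded column.

Take the closed set where the uncentered maximal function of $f'$ is at most $1$. For each $k\ge k_0$, remove from it the open $4Rr_k$-neighborhoods of the crowded columns of generation $k$. Let $F$ be what remains. Property (iii) is immediate. The maximal inequality bounds $\mathbb E(1-|F|)$ by $C\,\mathbb E\|f'\|_2^2+C\sum_{k\ge k_0}q_k^2$, which proves (ii).

Finally, suppose that $\lambda$ and $t$ violate (iv), with $\lambda$ in generation $k$. Then $|\tau_\lambda-t|\le3Rr_k$, so the column is uncrowded. By (iii), $|y_\lambda-f(\tau_\lambda)|\le7Rr_k$. This contradicts (8). □

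**Theorem 4.2.** *If $\sum p_j^2<\infty$, then almost surely, for every $\theta>0$, there is a nonconstant binary image $u$ with Lipschitz edges and an image $v$ with the same data such that $TV(v)\le\theta\,TV(u)$. If $\sum p_j<\infty$, the edges of $u$ can be taken to be two parallel lines.*

*Proof.* Apply Lemma 4.1 with $y_0=0$ and with $y_0=200R2^{-j_0}$. Let $F$ be the intersection of the two closed sets. It is nonempty with probability tending to one. Replace each function by its linear interpolant on the gaps of $F$. This gives two disjoint periodic graphs with Lipschitz constant $1$. Let $u$ be the indicator of the band between them, so that $TV(u)\ge2$.

Suppose that $\lambda\in\Lambda$ has level $j\ge j_0$ and $c_\lambda(u)\ne0$. Then $B_\lambda$ meets one of the graphs. If some $t\in F$ were within $2R2^{-j}$ of $t_\lambda$, the height of that graph at $t$ would be within $4R2^{-j}$ of $y_\lambda$, contrary to (iv). So $\lambda$ belongs to

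$$T=\{\lambda:\ |\lambda|\ge j_0,\ \operatorname{dist}(t_\lambda,F)>2R2^{-|\lambda|}\}.$$

Let $v_J=\sum_{\lambda\in T,\,|\lambda|<J}c_\lambda(u)\psi_\lambda$. We estimate $\nabla v_J$ on the vertical line with abscissa $t$. Put $d=\operatorname{dist}(t,F)$. A level $j\ge j_0$ contributes nothing there if $d\le R2^{-j}$, and contributes all its terms if $d>3R2^{-j}$. At most two levels lie between these cases. The complete levels, if there are any, sum to $\nabla P_Ju-\nabla P_iu$ for some $i=i(t)$.

Thus $\nabla v_J(t,\cdot)$ is a sum of at most four terms. For some $j$, each term is bounded by $C2^j$ and is supported within vertical distance $C2^{-j}$ of the two graphs. Hence $\int|\nabla v_J(t,y)|\,dy\le C$, and the integral vanishes for almost every $t\in F$. It follows that $TV(v_J)\le C(1-|F|)$. By compactness in BV, a subsequence converges in $L^1$ to a function $v_\infty$ with the same bound.

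Set

$$v=\int_{\mathbb T}u+v_\infty+\sum_{\lambda\in\Lambda,\ |\lambda|<j_0}c_\lambda(u)\psi_\lambda .$$

Then $v$ has the data of $u$. The band lies in a fixed strip of width $C2^{-j_0}$. At a level $j<j_0$, only $C2^j$ balls $B_\lambda$ meet this strip, and their coefficients are at most $C2^{j-j_0}$. Since $TV(\psi_\lambda)\le C2^{-j}$, the last sum has expected variation at most $C\sum_{j<j_0}2^{j-j_0}p_j$, which tends to zero. So $TV(v)\to0$ in probability as $j_0\to\infty$. For each $\theta$, the required pair therefore exists with probability one.

If $\sum p_j<\infty$, let $u$ be the indicator of $\{0<y<2^{-j_0}\}$. Let $v$ be its wavelet series with the lost coefficients set to zero. Then

$$\mathbb E\,TV(v)\le C\sum_jp_j\min\{1,2^{j-j_0}\}\longrightarrow0,$$

and we conclude in the same way. □

## 5 Error Analysis at Finite Resolution

### 5.1 The Discrete Model

Let $n=2^J$ and $G=n^{-1}\mathbb Z^2/\mathbb Z^2$. For an array $u$ on $G$, let $Du$ be the vector of periodic forward differences. Put

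$$TV(u;\Omega)=\frac1n\sum_{x\in\Omega}|Du(x)|,\qquad TV(u)=TV(u;G),\qquad\|u\|_1=\frac1{n^2}\sum_{x\in G}|u(x)|.$$

Associate with $u$ the periodic function $U=\sum_xu(x)\varphi(n(\cdot-x))$. Up to normalization, the full discrete wavelet transform of $u$ consists of its mean and the numbers $c_\lambda(U)$ with $|\lambda|<J$. In this section the mean is received, and the other coefficients are received independently with probabilities at least $p>0$.

Let $\hat u$ solve (1). Put $h=\hat u-u$, let $H$ be the function associated with $h$, and let $d\nu=|\nabla H|\,dx$. Then

$$h=\sum_{|\lambda|<J}c_\lambda(H)\psi^n_\lambda,\qquad\psi^n_\lambda(x)=n^2\int\psi_\lambda(z)\,\tilde\varphi(n(z-x))\,dz .$$

We have $|D\psi_\lambda^n|\le C2^{|\lambda|}/n$. After enlarging $R$, we may assume that $D\psi^n_\lambda$ is supported in $B_\lambda$. Since the translates of $\varphi$ sum to one and are biorthogonal to those of $\tilde\varphi$,

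$$|\nabla H(z)|\le Cn\sum_{|x-z|\le C/n}|Dh(x)|,\qquad\|h\|_1\le C\|H\|_{L^1}. \tag{9}$$

Minimality of $\hat u$ enters through the bound $TV(h)\le2TV(u)$ and the next lemma.

**Lemma 5.1.** *For any weight $W\ge0$ on $G$ and any real numbers $W_\lambda$,*

$$\frac1n\sum_xW|Dh|\le\frac2n\sum_xW|Du|+C\sum_\lambda E_\lambda,\qquad E_\lambda=\frac{2^{|\lambda|}|c_\lambda(H)|}{n^2}\sum_{x\in G\cap B_\lambda}|W(x)-W_\lambda| .$$

*Proof.* The array $g=\sum W_\lambda c_\lambda(H)\psi^n_\lambda$ is null. Its gradient is $Dg=W\,Dh+e$, where

$$e(x)=\sum_\lambda(W_\lambda-W(x))\,c_\lambda(H)\,D\psi^n_\lambda(x).$$

For $\tau>0$ with $\tau W\le1$, the array $\hat u-\tau g$ is feasible, and

$$D(\hat u-\tau g)=(1-\tau W)D\hat u+\tau W\,Du-\tau e .$$

Minimality and the triangle inequality give $\sum W|D\hat u|\le\sum W|Du|+\sum|e|$. Now use $|Dh|\le|D\hat u|+|Du|$ and the bound on $D\psi^n_\lambda$. □

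### 5.2 Good Squares

Let $\delta=2^{-m}$ and $\varepsilon=\delta^4$, with $m$ large. Form a graph whose vertices are the dyadic squares of $\mathbb T$ with sides in $[\varepsilon,\delta]$. Two squares are adjacent if their closures meet and their sides differ by a factor of at most two. The degrees are bounded by an absolute constant.

Put $A=6R$ and let $K$ be an integer with $4m+K+K_0<J$. A square $Q$ with center $x_Q$ and side $s=2^{-j}$ is *good* if, for every half-plane $\Pi$ whose boundary meets $\overline B(x_Q,As)$, there is $\lambda\in\Lambda$ with

$$j+K\le|\lambda|\le j+K+K_0,\qquad B_\lambda\subset B(x_Q,2As),\qquad|c_\lambda(1_\Pi)|\ge\kappa/2 .$$

In the rest of this section, $C$ and $c$ are independent of $K$ and $p$ unless stated otherwise.

**Lemma 5.2.** *One can choose $K=K(p)$ so that, with probability at least $1-2\varepsilon$, every self-avoiding path of $m$ vertices contains at least $m/2$ good squares.*

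*Proof.* Choose $C4^K$ oriented lines meeting $\overline B(x_Q,As)$, so that every such line stays within $c2^{-K}s$ of a chosen one throughout $B(x_Q,2As)$. On each chosen line, take at least $c2^K$ points of $B(x_Q,(A+1)s)$ spaced $7R2^{-K}s$ apart. Lemma 2.1, at level $j+K$, assigns distinct indices to these points.

If the approximation constant is small enough, passing to a nearby line changes each of these coefficients by at most $\kappa/2$. So $Q$ is good as soon as every chosen line has a received index. The probability that $Q$ is not good is therefore at most

$$\pi_K=C4^K(1-p)^{c2^K},$$

which tends to zero as $K\to\infty$.

The events for two squares involve disjoint sets of indices unless their levels differ by at most $K_0$ and their centers are within $4A$ times the larger side. Thus any $m/2$ squares include $cm$ whose events are independent, with $c$ independent of $K$. There are at most $2\varepsilon^{-2}C^m$ paths, and each has $2^m$ subsets. The probability of failure is at most $2C^m\pi_K^{cm}$, which is at most $2\cdot2^{-4m}$ for large $K$. □

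Fix this $K$. Say that a dyadic scale $s$ is *good at $y$* if some good square of side $s$ has its center within $As$ of $y$. An *$\eta$-graph* is the graph of an $\eta$-Lipschitz function on $\mathbb R$, in some orthonormal coordinates.

**Lemma 5.3.** *There are constants $c,C_1$ with the following property. Let $\Sigma$ be an $\eta$-graph with $\eta=c2^{-K}$, let $y\in\Sigma$, and put*

$$\Phi(y,\sigma)=\sigma^{-2}\int_{B(y,C_1\sigma)}\operatorname{dist}(z,\Sigma)\,d\nu(z).$$

*If $s$ is good at $y$ and $s'\in[s,\delta]$ is dyadic, then*

$$\frac1{s'^2}\inf_a\int_{B(y,3As')}|H-a|\le C4^K\sum_{s\le\sigma\le s'}\Phi(y,\sigma), \tag{10}$$

*where the sum is over dyadic $\sigma$.*

*Proof.* Let $\Sigma^\pm$ be the two sides of $\Sigma$. For each $\sigma$ there are numbers $a_\sigma^\pm$ such that

$$\int_{B(y,3A\sigma)\cap\Sigma^\pm}|H-a^\pm_\sigma|\le C\sigma^2\Phi(y,\sigma). \tag{11}$$

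This is a weighted Poincaré inequality of the type in [3]. To verify it, flatten $\Sigma$ by a shear and put $r=6A\sigma$. Let $a_\sigma^+$ be the mean of $H$ over $(-r,r)\times(r,2r)$. On this rectangle, use the ordinary Poincaré inequality. Below it, integrate vertically; by Fubini's theorem, the derivative at height $w$ receives a weight of at most $w$. The other side is symmetric.

Comparing (11) at two consecutive scales gives

$$|a_\sigma^\pm-a^\pm_{\sigma/2}|\le C\big(\Phi(y,\sigma)+\Phi(y,\sigma/2)\big). \tag{12}$$

Apply the goodness of $s$ to the half-plane $\Pi$ on the side of $\Sigma^+$ whose boundary passes through $y$ parallel to the axis of $\Sigma$. We obtain a received $\lambda$ with $B_\lambda\subset B(y,3As)$. Within $B_\lambda$, the sets $\Pi$ and $\Sigma^+$ differ by an area of at most $C\eta2^{-K}s^2$. Our choice of $\eta$, with $c$ small, gives $|c_\lambda(1_{\Sigma^+})|\ge\kappa/4$. Since $H$ is null, (11) yields

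$$0=c_\lambda(H)=(a_s^+-a_s^-)\,c_\lambda(1_{\Sigma^+})+O\big(4^K\Phi(y,s)\big).$$

Thus $|a_s^+-a_s^-|\le C4^K\Phi(y,s)$. Carry this bound to scale $s'$ by (12), and apply (11) once more. □

### 5.3 The Error Bound

Call a nonempty closed periodic set $\Gamma$ *$(\eta,r)$-flat* if, for every $y\in\Gamma$, the set $\Gamma\cap B(y,r)$ is contained in an $\eta$-graph. Let $\Gamma_\varepsilon$ be its closed $\varepsilon$-neighborhood.

**Theorem 5.4.** *For every $p>0$ there are $\gamma\in(0,1/4)$, $\eta>0$ and $C_p$, depending only on $p$ and the wavelets, with the following property. Let $C_p/n\le\varepsilon\le1$. With probability at least $1-C_p\varepsilon$,*

$$\|\hat u-u\|_1\le C_p\big(\varepsilon^\gamma\,TV(u)+TV(u;G\setminus\Gamma_\varepsilon)\big) \tag{13}$$

*holds simultaneously for all arrays $u$, all solutions $\hat u$ of (1), and all $(\eta,C_p\varepsilon^{1/4})$-flat sets $\Gamma$.*

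*Proof.* By increasing $C_p$ and rounding $\varepsilon$ upward, we may assume that $\varepsilon=\delta^4=2^{-4m}$, with $m$ large and $4m+K+K_0<J$. Work on the event of Lemma 5.2, and take $\eta$ from Lemma 5.3. All scales below are dyadic.

*Step 1: the weight.* Let $d(Q)$ be the least number of good squares on a path from a square of side $\varepsilon$ to $Q$. For adjacent squares, the values of $d$ differ by at most one. They are equal if neither square is good. If $Q$ has side at least $\delta^2$, every such path has more than $2m$ vertices, so $d(Q)\ge m$. For $\vartheta\in(0,1/4]$, to be chosen later, put

$$W_Q=2^{\vartheta\min\{d(Q),m\}},\qquad W_*=2^{\vartheta m},\qquad\rho(x)=\min\Big\{\delta,\max\Big\{\varepsilon,\frac{\operatorname{dist}(x,\Gamma)}{2R}\Big\}\Big\}.$$

Let $\chi(t)=(1-|t|)_+$. For a square $Q$ of side $s$, define

$$\theta_Q(x)=\chi\big(\log_2(\rho(x)/s)\big)\prod_{i=1}^2\chi\big((x-x_Q)_i/s\big),\qquad W=\sum_QW_Q\theta_Q .$$

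The $\theta_Q$ form a partition of unity. If $\theta_Q(x)\ne0$, then $x\in2Q$ and $\rho(x)/2<s<2\rho(x)$. Consequently,

$$1\le W\le W_*,\qquad W\le2\ \text{ on }\Gamma_\varepsilon,\qquad W=W_*\ \text{ where }\rho\ge\delta^2,\qquad|\nabla W|\le C\vartheta W/\rho. \tag{14}$$

Suppose that $Q$ has side $s$, and that $\rho(x)$ and $\operatorname{dist}(x,Q)$ are $O(s)$. Any square active at $x$ can be joined to $Q$ in $\log_2(s/\rho(x))+O(1)$ steps, by moving through the squares containing $x$ and then horizontally. Hence

$$\max\{W_Q/W(x),\,W(x)/W_Q\}\le C(s/\rho(x))^\vartheta. \tag{15}$$

Flatness has two consequences. First, if $\Sigma$ is the graph associated with $y\in\Gamma$, then

$$\operatorname{dist}(z,\Sigma)\le C\rho(z)\qquad\text{for }|z-y|=O(\delta). \tag{16}$$

Second, for $\tau\ge\varepsilon$, $\sigma\in[\varepsilon,\delta]$ and any ball $B$ of radius $O(\sigma)$,

$$n^{-2}\,\#\{x\in G\cap B:\rho(x)\le\tau\}\le C\tau\sigma. \tag{17}$$

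Put $M=\int_{\mathbb T}W\,d\nu$. By (9) and (14), $M\le Cn^{-1}\sum W|Dh|$. We now choose the numbers $W_\lambda$ and estimate $\sum E_\lambda$ in three groups. Write $\ell=2^{-|\lambda|}$.

*Step 2: coarse indices, $\ell\ge\delta$.* Take $W_\lambda=W_*$. By (14) and (17), $W$ differs from $W_*$ on at most a fraction $C\delta$ of the grid points of $B_\lambda$. Using (2), we get $E_\lambda\le C\delta W_*\nu(B_\lambda)$. There are $m+1$ such levels, so their total is at most $Cm2^{-m/2}M$.

*Step 3: indices far from $\Gamma$, with $\ell<\delta$ and $\ell\le\rho(x_\lambda)$.* Take $W_\lambda=W(x_\lambda)$. On $B_\lambda$, both $\rho$ and $W$ vary by bounded factors, and $|W-W_\lambda|\le C\vartheta W\ell/\rho$. By (2),

$$E_\lambda\le C\vartheta\int_{B_\lambda}W\,\frac\ell\rho\,d\nu .$$

A point $z$ occurs only at scales $\ell\le2\rho(z)$, and in boundedly many balls at each scale. The total is at most $C\vartheta M$.

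*Step 4: indices near $\Gamma$, with $\rho(x_\lambda)<\ell<\delta$.* Take $W_\lambda=W_Q$, where $Q$ is the square of side $\ell$ containing $x_\lambda$. Fix $x\in G\cap B_\lambda$, so that $\rho(x)<3\ell/2$. Let $y=y(x)$ be a nearest point of $\Gamma$, and let $\Sigma$ be its graph.

The paths described before (15) use boundedly many squares of each side $s\in(\rho(x)/2,2\ell]$. Their centers lie within $(R+2)s$ of $x$. Since $|x-y|\le2R\rho(x)\le4Rs$, they lie within $As$ of $y$. The weight changes only across edges that have a good endpoint. Therefore

$$|W(x)-W_\lambda|\le C\vartheta W(x)\sum_{\substack{\rho(x)/2<s\le2\ell\\ s\text{ good at }y}}(s/\rho(x))^\vartheta .$$

For each $s$ in this sum, (2) and Lemma 5.3 with $s'=2\ell$ give

$$|c_\lambda(H)|\le C4^K\sum_{s\le\sigma\le2\ell}\Phi(y,\sigma).$$

Insert both estimates into $E_\lambda$. For fixed $x$ and $\sigma$, the sum of $\ell^{-1}$ over the relevant indices is at most $C/\sigma$. The sum over $s\le\sigma$ is at most $C(\sigma/\rho(x))^{1/4}$. By (16), the total over this group is at most

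$$C4^K\vartheta\ \frac1{n^2}\sum_{x\in G}\ \sum_{\rho(x)/2<\sigma\le\delta}\frac{W(x)}{\sigma^3}\Big(\frac\sigma{\rho(x)}\Big)^{1/4}\int_{B(x,C\sigma)}\rho\,d\nu .$$

For $z\in B(x,C\sigma)$ we have $\rho(z)\le C\sigma$. Applying (15) twice gives

$$W(x)\le CW(z)\,(\sigma/\rho(x))^{1/4}(\sigma/\rho(z))^{1/4}.$$

Summing (17) over dyadic $\tau$ gives

$$\frac1{n^2}\sum_{x\in G\cap B(z,C\sigma),\ \rho(x)<2\sigma}\Big(\frac\sigma{\rho(x)}\Big)^{1/2}\le C\sigma^2 .$$

After exchanging sums and integral, the total over this group is at most

$$C4^K\vartheta\int_{\mathbb T}W(z)\sum_{\sigma\ge\rho(z)/C}\Big(\frac{\rho(z)}\sigma\Big)^{3/4}d\nu(z)\le C4^K\vartheta M .$$

*Step 5: absorption.* Lemma 5.1 and Steps 2–4 give

$$M\le\frac Cn\sum W|Du|+C\big(4^K\vartheta+m2^{-m/2}\big)M .$$

Choose $\vartheta=c4^{-K}$ with $c$ small. For large $m$, the last term is at most $M/2$. By (14),

$$M/W_*\le C\big(W_*^{-1}TV(u)+TV(u;G\setminus\Gamma_\varepsilon)\big). \tag{18}$$

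*Step 6: from the gradient to the image.* Let $H_\delta$ be a mollification of $H$ with radius $\delta$. Since $H$ has mean zero,

$$\|H\|_{L^1}\le C\delta\,\nu(\mathbb T)+C\|\nabla H_\delta\|_{L^1}\le C\delta\,\nu(\mathbb T)+C\sum_Q\frac1\delta\inf_a\int_{3Q}|H-a|, \tag{19}$$

where $Q$ runs over the squares of side $\delta$. If $\rho\ge\delta^2$ on $3Q$, the corresponding term is at most $C\nu(3Q)=CW_*^{-1}\int_{3Q}W\,d\nu$.

Otherwise, take $y\in\Gamma$ within $\delta$ of $3Q$, with its graph $\Sigma$. Let $y'\in\Sigma\cap B(y,\delta)$. The squares containing $y'$ with sides from $\delta^2$ to $\delta$ form a path of $m+1$ vertices. So one of these scales is good at $y'$. By Lemma 5.3, the term of $Q$ is at most

$$C4^K\delta\sum_{\delta^2\le\sigma\le\delta}\Phi(y',\sigma).$$

Average over $y'$ with respect to length. A point $z$ lies in $B(y',C_1\sigma)$ for a set of $y'$ of length at most $C\sigma$, and only if $\operatorname{dist}(z,\Sigma)\le C_1\sigma$. Summing over $\sigma$ and using (16), we bound the term of $Q$ by

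$$C4^K\int_{B(y,C\delta)}\min\{1,\rho/\delta^2\}\,d\nu .$$

By (14), and by (15) with $s=\delta^2$, the integrand is at most $CW/W_*$. These balls have bounded overlap, so the sum in (19) is at most $C4^KM/W_*$.

Finally, $\nu(\mathbb T)\le C\,TV(u)$ and $\delta\le W_*^{-1}=\varepsilon^{\vartheta/4}$. Now (9), (18) and (19) prove (13) with $\gamma=\vartheta/4$. □

**Corollary 5.5.** *There is an event of probability at least $1-C_p^2/n$, independent of the image, on which the following holds. Let $u_0$ be bounded and locally constant off finitely many compact embedded $C^1$ arcs in $\mathbb T$, which meet only at endpoints and at nonzero angles. Let $u$ be its restriction to $G$. If $n\ge n_0(u_0,p)$, then every solution of (1) satisfies*

$$\|\hat u-u\|_1\le C(u_0,p)\,n^{-\gamma}.$$

*Proof.* Take $\varepsilon=C_p/n$ and $r=C_p\varepsilon^{1/4}$. Remove from the arcs the open discs of radius $C(u_0)r$ about their endpoints, and call the remainder $\Gamma$. The angles are nonzero and the tangents are uniformly continuous, so $\Gamma$ is $(\eta,r)$-flat for large $n$. We have $TV(u)\le C(u_0)$ and $TV(u;G\setminus\Gamma_\varepsilon)\le C(u_0)r$. Apply (13) and recall that $\gamma<1/4$. □

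**Remark 5.6.** In Corollary 5.5, suppose that $0\le u_0\le1$ and that $\hat u$ is clipped to $[0,1]$. The mean squared error is then at most $\|\hat u-u\|_1$. The PSNR, with peak value $1$, is thus at least $10\gamma\log_{10}n-O(1)$, for every fixed loss rate below 100%. Theorem 5.4 also covers blurred edges, because it places no condition on the profile of $u$ inside $\Gamma_\varepsilon$.

## 6 Conclusion

For noiseless data, known mean and the wavelets of Section 2, we have found the exact thresholds for uniform recovery in continuous TV wavelet inpainting with nonincreasing reception probabilities. They are $\sum p_j^2=\infty$ for all cartoons and $\sum p_j=\infty$ for cartoons with $C^{1,\alpha}$ edges. For the discrete model, we have proved a polynomial error rate at every positive reception probability, for cartoons whose edges are finitely many $C^1$ arcs meeting at nonzero angles. The exponent given by the proof is small, and we do not determine its best value. The penalized model with noisy data is not treated here.
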